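# Angular laws of quasi-concave distributions and the limits of Lipschitz continuity for probability functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the possible laws of the direction $\xi/|\xi|$ of a quasi-concave random vector $\xi$ that has a density in dimension at least two. They are exactly the laws with a lower semicontinuous density whose positivity set is cut out of the sphere by an open convex cone, the whole space included. As a consequence, the Lipschitz continuity of $P(A\xi\le b)$ in $b$ has no general counterpart in $A$. For suitable quasi-concave $\xi$, any given distribution function with a positive continuous density equals $P(A(x)\xi\le0)$ with affine $A$, and any given compact set is the feasible set of one linear probabilistic constraint at a given level in $[1/2,1)$. Among matrices without zero rows, a prescribed modulus of continuity can fail near every $A$ for which $Az\le0$ has a nonzero solution, for all $b$ at once. Local Lipschitz continuity holds at the remaining such matrices, and at all of them if $\xi$ has a finite mean.

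**Keywords** Quasi-concave measures · Angular laws · Ball's bodies · Lipschitz continuity · Stochastic optimization · Probabilistic constraints

## 1 Introduction

An $s$-dimensional random vector $\xi$ is called quasi-concave if its law $\mu$ satisfies
$$\mu(\lambda E+(1-\lambda)E')\ge\min\{\mu(E),\mu(E')\}$$
whenever $\lambda\in[0,1]$ and the three sets involved are Borel. By Theorem 3.2 in Borell (1975), a random vector with a density is quasi-concave if and only if this density can be written as
$$f=V^{-s}\ \text{ on }\Omega,\qquad f=0\ \text{ outside }\Omega, \tag{1}$$
where $\Omega\subseteq\mathbb R^s$ is open and convex and $V:\Omega\to(0,\infty)$ is convex. Throughout the paper, $s\ge2$.

In stochastic optimization, such vectors enter through probabilistic constraints (see Prékopa 1995)
$$\Psi(A(x),h(x))\ge p,\qquad\text{where}\quad \Psi(A,b):=P(A\xi\le b).$$
If $\xi$ represents demands, the matrix is usually fixed. If it represents prices, yields or concentrations, it is multiplied by the decision $x$, and the matrix varies.

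The first situation is well understood. Henrion and Römisch (2010) proved that a quasi-concave vector without constant components has a Lipschitz continuous distribution function. Hence, if $\xi$ has a density and $A$ has no zero row, then $\Psi(A,\cdot)$ is Lipschitz continuous, however heavy the tails of $\xi$ may be. Their paper ends by drawing attention to decision-dependent matrices in the normal case. For that case one now knows analyticity at polyhedra in general position (Koyama 2015), as well as growth conditions that give Lipschitz continuity for nonlinear inequalities (Hantoute et al. 2019). We ask how much of the theorem on *quasi-concave* distributions survives when the matrix varies.

A small example shows that something is lost. Let $\xi_1$ have the density $(1+t)^{-2}$ on $(0,\infty)$, and let $\xi_2$ be independent of $\xi_1$ and uniform on $(0,1)$. Then (1) holds with $V(z)=1+z_1$, and
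$$P(\xi_2\le x\xi_1)=x\log(1+1/x)\quad(x>0),\qquad P(\xi_2\le x\xi_1)=0\quad(x\le0). \tag{2}$$
Here Lipschitz continuity fails at one point, and only by a logarithm. One might hope that the convexity of $V$ always keeps the damage this small.

To decide this, note that $\Psi(A,0)$ depends only on the *angular law* of $\xi$, that is, the law of $\xi/|\xi|$. Under slightly stronger assumptions than (1), angular laws are rigid. If the origin is interior to the support and $f$ is log-concave, the angular density is the power $-s$ of a convex, positively homogeneous function (Ball 1988). The same is true if $f=V^{-\beta}$ with $V$ convex and $\beta\ge s+1$ (Bobkov 2010).

For $\beta=s$, the closest result known to us occurs in a lower bound for active learning by Sharma (2026). He lets different norms dominate on successive logarithmic scales of the radius. This produces centrally symmetric densities whose angular laws approximate mixtures of the angular laws of elongated ellipsoids. Our Proposition 2.3 uses the same mechanism. An approximation does not tell which angular laws actually occur, however, nor how irregular $\Psi$ can be for one fixed distribution.

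The paper gives a necessary and sufficient condition for a measure on the sphere to be the angular law of a quasi-concave density (Theorem 2.1). Apart from the convexity of the support, lower semicontinuity is the only restriction. This allows us to prescribe probability functions and feasible sets exactly (Corollaries 2.1–2.3). It also identifies, among matrices without zero rows, those at which quasi-concavity and the existence of a density force Lipschitz continuity (Corollary 3.1). Near all the others, no modulus of continuity is guaranteed, even for a smooth density that is standard normal on an arbitrarily large ball (Theorem 3.1).

## 2 Angular laws of quasi-concave distributions

We write $\mathbb S$ for the unit sphere of $\mathbb R^s$, $\sigma$ for its surface measure and $D(v,\rho):=\{u\in\mathbb S:|u-v|\le\rho\}$ for its caps. Further, $B_R$ is the closed ball of radius $R$ around the origin, and $\gamma$ is the standard normal distribution. 'Homogeneous' means positively homogeneous of degree one. If $\xi$ has the density $f$, then its angular law has the $\sigma$-density
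$$g(u)=\int_0^\infty r^{s-1}f(ru)\,dr. \tag{3}$$

**Definition 2.1** A function $g:\mathbb S\to[0,\infty]$ is called admissible if it is lower semicontinuous and $\{g>0\}=C\cap\mathbb S$ for some nonempty open convex cone $C\subseteq\mathbb R^s$. The case $C=\mathbb R^s$ is allowed.

We fix an admissible $g$ with cone $C$ and put $\Sigma:=C\cap\mathbb S$. The construction of a density satisfying (1) and (3) rests on three propositions. The first one provides a substitute for the Euclidean norm which compensates for the decay of $g$ near the boundary of $C$.

**Proposition 2.1** *There is a convex homogeneous function $M:C\to\mathbb R$ with $M\ge|\cdot|$ and $\inf_\Sigma gM^s>0$. If $C=\mathbb R^s$, one may take $M=|\cdot|$.*

*Proof* A positive lower semicontinuous function is bounded away from zero on compact sets. This settles the case $C=\mathbb R^s$. Otherwise, $d(z):=\operatorname{dist}(z,\mathbb R^s\setminus C)$ is positive, concave and homogeneous on $C$. The compact sets $\Sigma_j:=\{u\in\mathbb S:d(u)\ge2^{-j-1}\}$, $j\ge0$, exhaust $\Sigma$. Choose $w_j\ge1$ with $w_j^sg\ge1$ on $\Sigma_j$, and put
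$$M(z):=w_0|z|+2\sum_{j\ge1}w_j\big(|z|-2^{j-1}d(z)\big)^+.$$
The sum is locally finite on $C$, and its terms are convex and homogeneous. We have $M\ge w_0$ on $\Sigma$. If $u\in\Sigma_j\setminus\Sigma_{j-1}$ with $j\ge1$, then $d(u)<2^{-j}$, whence $M(u)\ge w_j$. Thus $gM^s\ge1$ on $\Sigma$. □

From now on $M$ is fixed, with $M=|\cdot|$ if $C=\mathbb R^s$. Let $\mathcal N$ be the set of convex homogeneous functions $N:C\to\mathbb R$ such that $M\le N\le\Lambda M$ for some constant $\Lambda$. Let $\mathcal Q$ be the set of finite sums
$$q=\sum_i c_i\,(M/N_i)^s\qquad(c_i>0,\ N_i\in\mathcal N),$$
regarded as functions on $\Sigma$. The empty sum is included.

**Proposition 2.2** *Let $\chi:\Sigma\to[0,\infty)$ be continuous with compact support in $\Sigma$, and let $\eta>0$. Then some $q\in\mathcal Q$ satisfies $\chi\le q\le5^s\chi+\eta$ on $\Sigma$.*

*Proof* We may assume that $\chi\ne0$, and we extend $\chi$ by zero to $\mathbb S$. Choose $\rho\in(0,1/2)$ such that $D(v,2\rho)\subseteq\Sigma$ for all $v\in\operatorname{supp}\chi$, and such that
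$$|\chi(u)-\chi(u')|\le5^{-s}\eta/2\quad\text{whenever } |u-u'|\le3\rho .$$
Let $v_1,\dots,v_k$ be a maximal family in $\operatorname{supp}\chi$ with mutual distances at least $\rho$. The caps $D_i:=D(v_i,\rho)$ cover $\operatorname{supp}\chi$. No point lies in more than $5^s$ of the caps $D_i':=D(v_i,2\rho)$, since a ball of radius $5\rho/2$ contains at most $5^s$ disjoint open balls of radius $\rho/2$.

Put $\beta:=2\max_i\max_{D_i}M$ and
$$J_i(z):=\big((1-\rho^2/2)|z|-\langle v_i,z\rangle\big)^++\big(M(z)-\beta\langle v_i,z\rangle\big)^+ .$$
These functions are convex and homogeneous, and $0\le J_i\le(3+\beta)M$. On the sphere, $\langle v_i,u\rangle=1-|u-v_i|^2/2$. Therefore $J_i=0$ on $D_i$.

Now let $u\in\Sigma\setminus D_i'$. The first term of $J_i(u)$ is at least $3\rho^2/2$. If $M(u)\ge2\beta$, the second term is at least $M(u)/2$. Whatever the size of $M(u)$, it follows that
$$J_i(u)\ge\kappa M(u),\qquad \kappa:=\min\{1/2,\ 3\rho^2/(4\beta)\}.$$

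For $L>0$, the functions $N_i:=M+LJ_i$ belong to $\mathcal N$. The ratio $(M/N_i)^s$ equals one on $D_i$, never exceeds one, and is at most $(1+\kappa L)^{-s}$ outside $D_i'$. With $c_i:=\max_{D_i}\chi$, the sum $q:=\sum_ic_i(M/N_i)^s$ thus satisfies $q\ge\chi$. Since $c_i\le\chi+5^{-s}\eta/2$ on $D_i'$, we also have
$$q\le5^s\chi+\eta/2+(1+\kappa L)^{-s}\sum_ic_i .$$
It remains to take $L$ large. □

Next, let $\mathcal V$ consist of the convex functions $V:C\to\mathbb R$ with $\inf V>0$ and $\sup V/(1+M)<\infty$. If $C=\mathbb R^s$, we require in addition that $V$ be of class $C^\infty$. For $V\in\mathcal V$, $R\ge0$ and $u\in\Sigma$, define
$$G_{V,R}(u):=\int_0^Rt^{s-1}V\big(tu/M(u)\big)^{-s}dt=M(u)^s\int_0^{R/M(u)}r^{s-1}V(ru)^{-s}dr. \tag{4}$$
By dominated convergence, $G_{V,R}$ is continuous on $\Sigma$. We show that any element of $\mathcal Q$ can be added to it, up to a small error, without changing $V$ in the region that has already been used.

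**Proposition 2.3** *Let $V\in\mathcal V$, $R\ge0$, $q\in\mathcal Q$ and $\eta>0$. Then there are $V'\in\mathcal V$ and $R'\ge R+1$ such that $V'=V$ on $\{M\le R\}$ and*
$$|G_{V',R'}-G_{V,R}-q|\le\eta\quad\text{on }\Sigma .$$

*Proof* By treating the terms of $q$ one after another with smaller tolerances, we may assume that $q=c(M/N)^s$, where $c>0$ and $M\le N\le\Lambda M$. (If $q=0$, replace it by the constant $\eta/2$ and halve the tolerance.)

We need a convex function $W\ge0$ on $C$, smooth if $C=\mathbb R^s$, such that
$$W=0\ \text{ on }\{M\le R\},\qquad W\ge w(M),\qquad |W-N|\le c_1. \tag{5}$$
Here $c_1$ is a constant and $w$ is a continuous function that is positive on $(R,\infty)$. If $C\ne\mathbb R^s$, take
$$W:=\max\{0,\ M-R,\ N-\Lambda R\},\qquad w(t):=(t-R)^+,\qquad c_1:=\Lambda R .$$
If $C=\mathbb R^s$, form this maximum with $R+1$ in place of $R$, and convolve it with a smooth radial probability density that is positive exactly on the open unit ball. Then $w(|z|)$ can be taken as the corresponding convolution of $(|z|-R-1)^+$. As $N$ is Lipschitz with constant $\Lambda$, (5) holds with $c_1=\Lambda(R+2)$.

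For a large parameter $\lambda$, put
$$V':=V+\lambda W,\qquad R':=\exp(c\lambda^s).$$
Then $V'\in\mathcal V$ and $V'=V$ on $\{M\le R\}$. Given $u\in\Sigma$, let $y:=u/M(u)$. We have $M(y)=1$, $N(y)\ge1$, $q(u)=cN(y)^{-s}$ and
$$G_{V',R'}(u)-G_{V,R}(u)=\int_R^{R'}t^{s-1}V'(ty)^{-s}dt .$$
Fix $\varepsilon\in(0,1/2)$ and split this integral at $T:=\max\{1,R,c_1/\varepsilon\}$. The part over $[R,T]$ is at most
$$\int_R^Tt^{s-1}\big(\inf V+\lambda w(t)\big)^{-s}dt,$$
which does not depend on $u$ and tends to zero as $\lambda\to\infty$.

Let $c_0:=\sup V/(1+M)$. For $t\ge T$ and $\lambda\ge2c_0/\varepsilon$, (5) gives
$$|V'(ty)-\lambda tN(y)|\le c_0(1+t)+\lambda c_1\le2\varepsilon\lambda tN(y).$$
Hence the part over $[T,R']$ lies between the two numbers
$$(1\pm2\varepsilon)^{-s}\,N(y)^{-s}\,\lambda^{-s}\log(R'/T).$$
Now $\lambda^{-s}\log(R'/T)\to c$ and $N(y)^{-s}\le1$. The assertion follows by choosing first $\varepsilon$ small and then $\lambda$ large. □

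We come to the main result. Proposition 2.2 approximates only up to the factor $5^s$, but this suffices, because each step can correct the error left by the previous ones.

**Theorem 2.1** *A probability measure on $\mathbb S$ is the angular law of a quasi-concave random vector with a density if and only if it has an admissible $\sigma$-density. More precisely, for every admissible $g$ with cone $C$ there is a convex function $V:C\to(0,\infty)$ such that*
$$\int_0^\infty r^{s-1}V(ru)^{-s}dr=g(u)\quad\text{for all }u\in C\cap\mathbb S. \tag{6}$$
*If $g>0$ on $\mathbb S$, then $V$ can be chosen in $C^\infty(\mathbb R^s)$. If even $\inf g>\gamma(B_R)/\sigma(\mathbb S)$ for some $R>0$, one can also achieve that $V^{-s}$ is the standard normal density on $B_R$.*

*Proof* A density of the form (1) is lower semicontinuous. By Fatou's lemma, so is the function (3). The latter is positive exactly at the points of $\mathbb S$ in the open convex cone $\bigcup_{r>0}r\Omega$. This proves necessity.

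Conversely, let $g$ be admissible and put $\tilde g:=gM^s$ on $\Sigma$. This function is positive and lower semicontinuous. Hence there are continuous functions $g_k$ with compact support in $\Sigma$ such that $0\le g_k\le\tilde g$ and $g_k\to\tilde g$ pointwise. We construct $V_k\in\mathcal V$ and $R_k\ge0$ such that $G_k:=G_{V_k,R_k}$ satisfies
$$\delta_k:=\min\Big\{1,\ \inf_\Sigma(\tilde g-G_k)\Big\}>0. \tag{7}$$
By Proposition 2.1, we may start with $V_0\equiv1$ and $R_0=0$.

Given $V_k$ and $R_k$, put
$$\chi_k:=(g_k-G_k)^+,\qquad \eta_k:=2^{-k-3}\delta_k,\qquad \theta:=5^{-s}/2 .$$
The function $\chi_k$ is continuous with compact support, and $\chi_k\le\tilde g-G_k$. Apply Proposition 2.2 to $\theta\chi_k$ and Proposition 2.3 to the resulting $q$, both with tolerance $\eta_k$. We obtain $V_{k+1}\in\mathcal V$ and $R_{k+1}\ge R_k+1$ such that $V_{k+1}=V_k$ on $\{M\le R_k\}$ and
$$\theta\chi_k-\eta_k\ \le\ G_{k+1}-G_k\ \le\ \tfrac12\chi_k+2\eta_k. \tag{8}$$
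The upper estimate gives
$$\tilde g-G_{k+1}\ge\tfrac12(\tilde g-G_k)-2\eta_k\ge\delta_k/4,$$
so (7) holds for $k+1$.

The open sets $\{M<R_k\}$ increase to $C$, and on each of them the sequence $(V_j)_{j\ge k}$ is constant. Its limit $V$ is therefore finite, positive and convex on $C$, and it is smooth if $C=\mathbb R^s$. By (4),
$$G_k(u)\ \uparrow\ G(u):=M(u)^s\int_0^\infty r^{s-1}V(ru)^{-s}dr,$$
and $G\le\tilde g$ by (7). If $G(u)<\infty$, then $G_{k+1}(u)-G_k(u)\to0$, and the lower estimate in (8) forces $\chi_k(u)\to0$. This means that $\tilde g(u)\le G(u)$. Thus $G=\tilde g$ everywhere on $\Sigma$, which is (6). If $\int g\,d\sigma=1$, then (1) with $\Omega=C$ defines a quasi-concave probability density with angular density $g$.

For the last assertion, start instead with $R_0:=R$ and a function $V_0\in\mathcal V$ that equals $\sqrt{2\pi}\exp(|z|^2/(2s))$ on $B_R$. To get one, multiply the second derivative of this radial profile by a smooth, compactly supported, nonnegative cutoff equal to one on $[0,R]$, and integrate twice with the same initial values. Then $G_0\equiv\gamma(B_R)/\sigma(\mathbb S)$, so (7) holds for $k=0$ and the construction proceeds as before. □

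The theorem is new only in this exact form: as mentioned in the introduction, approximations of certain symmetric laws were known. In geometric terms, it says that every star body, convex or not, arises from Ball's construction (3) applied to a function of the form (1).

We now apply it to probability functions with zero right-hand side. Let $n:=s-1$.

**Corollary 2.1** *Let $F$ be a distribution function on $\mathbb R^n$. There is a quasi-concave vector $\xi$ in $\mathbb R^{n+1}$ with a density, with $\xi_{n+1}>0$ almost surely, and with*
$$F(x)=P(\xi_i-x_i\xi_{n+1}\le0,\ i=1,\dots,n)\quad\forall x\in\mathbb R^n$$
*if and only if $F$ has a lower semicontinuous density whose positivity set is convex.*

*Proof* The identity says that $F$ is the distribution function of $(\xi_1,\dots,\xi_n)/\xi_{n+1}$. The map $x\mapsto(x,1)/|(x,1)|$ is a diffeomorphism from $\mathbb R^n$ onto the open upper hemisphere, and it carries this vector to $\xi/|\xi|$. Its Jacobian is continuous and positive. Under this map, the open convex subsets of $\mathbb R^n$ correspond to the traces of the open convex cones in $\{z_{n+1}>0\}$. So the densities in the statement correspond to the admissible probability densities that vanish outside this hemisphere, and Theorem 2.1 applies. □

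For a single inequality, even lower semicontinuity disappears as a restriction. For $\psi\in L^1(\sigma)$ and $a\ne0$, let
$$H\psi(a):=\int_{\{u\in\mathbb S:\,\langle a,u\rangle\le0\}}\psi\,d\sigma$$
be the hemispherical transform. If $\xi$ has an angular density $g$ with odd part $\psi(u)=(g(u)-g(-u))/2$, then
$$P(\langle a,\xi\rangle\le0)=\tfrac12+H\psi(a)\quad\forall a\ne0. \tag{9}$$

**Corollary 2.2** *For every odd $\psi\in L^1(\sigma)$ with $\|\psi\|_1<1$, there is a quasi-concave $\xi$ with a positive $C^\infty$ density that satisfies (9). In particular, for every random vector $\zeta$ in $\mathbb R^s$ with a positive density, there is such a $\xi$ with*
$$P(\langle a,\xi\rangle\le0)=P(\langle a,\zeta\rangle\le0)\quad\forall a\in\mathbb R^s .$$

*Proof* Odd continuous functions are dense among odd integrable ones. So we can write $\psi=\sum_k\psi_k$ almost everywhere, with odd continuous $\psi_k$ and $\sum_k\|\psi_k\|_1<1$. Put
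$$g:=\frac{1-\sum_k\|\psi_k\|_1}{\sigma(\mathbb S)}+\sum_k\big(\psi_k+|\psi_k|\big).$$
The terms of the series are continuous and nonnegative, so $g$ is positive and lower semicontinuous. It has integral one and, as the $|\psi_k|$ are even, its odd part is $\psi$ almost everywhere. Theorem 2.1 yields $\xi$. The second assertion follows because the odd part of a positive probability density has norm less than one. □

As an illustration, let $s=2$ and describe unit vectors by their angle $\theta$. For odd $\psi$ one has $(H\psi)'(\theta)=-2\psi(\theta+\pi/2)$ almost everywhere. Hence $H$ maps the odd integrable functions onto the odd absolutely continuous ones, and $\|\psi\|_1$ is the variation of $H\psi$ on $[0,\pi]$. Consequently, the functions
$$\varphi(\theta)=P(\xi_1\cos\theta+\xi_2\sin\theta\le0)$$
generated by positive quasi-concave densities are *exactly* the absolutely continuous functions that satisfy $\varphi(\theta+\pi)=1-\varphi(\theta)$ and have variation less than one on $[0,\pi]$.

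A single linear probabilistic constraint with level $p\ge1/2$ has a convex feasible set if the distribution is symmetric and log-concave (Lagoa et al. 2005). For general quasi-concave distributions, the feasible set can be any compact set. To see this, we use that $H$ maps the space of odd $C^\infty$ functions on $\mathbb S$ bijectively onto itself (Rubin 1999; for $s=2$ this follows from the formula above).

**Corollary 2.3** *Let $Z\subset\mathbb R^n$ be compact and $p\in[1/2,1)$. There is a quasi-concave vector $\xi$ in $\mathbb R^{n+1}$ with a positive $C^\infty$ density such that*
$$\{x\in\mathbb R^n: P(x_1\xi_1+\dots+x_n\xi_n\le\xi_{n+1})\ge p\}=Z .$$

*Proof* Put $a(x):=(x,-1)/|(x,-1)|$. Choose a cap around the last unit vector so small that $\langle a(x),u\rangle<0$ for all $x\in Z$ and all $u$ in the cap. Let $\psi_0$ be $2p-1$ times the odd part of a probability density on this cap. Then $\|\psi_0\|_1<1$. By (9), $\frac12+H\psi_0\le p$, with equality on $a(Z)$.

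Next, take a smooth function $\chi\ge0$ on $\mathbb S$ whose zero set is the compact set $a(Z)$. The function $u\mapsto-u_{n+1}\chi(u)\chi(-u)$ is smooth and odd, so it equals $H\psi_1$ for some smooth odd $\psi_1$. Since $a(Z)$ lies in the open lower hemisphere, $H\psi_1(a(x))$ is zero for $x\in Z$ and positive for $x\notin Z$. Apply Corollary 2.2 to $\psi_0-\varepsilon\psi_1$, where $\varepsilon>0$ is so small that this function has norm less than one. □

## 3 Lipschitz continuity of probability functions with a variable matrix

We turn to arbitrary $(m,s)$-matrices $A$, with rows $a_i$, and arbitrary right-hand sides $b\in\mathbb R^m$. Matrices and pairs $(A,b)$ carry the Frobenius norm $\|\cdot\|$. If $\|(A,b)-(A',b')\|\le\delta$, then a point $z$ that solves exactly one of the systems $Az\le b$ and $A'z\le b'$ satisfies
$$|\langle a_i,z\rangle-b_i|\le\delta(1+|z|)\quad\text{for some }i. \tag{10}$$
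We need two estimates for such sets. They are based on a known bound for the density (see Bobkov 2007), whose short proof we include.

**Proposition 3.1** *If (1) is a probability density, then $V(z)\ge c(1+|z|)$ on $\Omega$ for some $c>0$.*

*Proof* Let $V\le V^*$ on a ball $B\subseteq\Omega$ with center $z_0$, and put $L_\tau:=\{V\le\tau\}$. Then
$$1=s\int_0^\infty\tau^{-s-1}\operatorname{vol}L_\tau\,d\tau .$$
If $2V(z)\le\tau\le2V^*$, then $L_\tau$ contains $(1-t)z+tB$ with $t=\tau/(2V^*)$. It follows that
$$1\ge s(2V^*)^{-s}\operatorname{vol}B\cdot\log(V^*/V(z))\quad\forall z\in\Omega,$$
so $\inf V>0$. The convex set $L_{V^*+1}$ contains $B$ and has finite volume. Hence it lies in an open ball of some radius $\rho$ around $z_0$. Convexity along rays from $z_0$ gives $V(z)\ge|z-z_0|/\rho$ whenever $|z-z_0|\ge\rho$. The two lower bounds imply the assertion. □

**Proposition 3.2** *Let $\xi$ be quasi-concave with a density. There is a constant $K$ such that for all $a\ne0$, $\beta\in\mathbb R$, $\delta\ge0$ and $T\ge2$,*
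$$P\big(|\langle a,\xi\rangle-\beta|\le\delta(1+|\xi|),\ |\xi|\le T\big)\le K\delta|a|^{-1}\log T, \tag{11}$$
$$P\big(|\langle a,\xi\rangle-\beta|\le\delta,\ |\xi|>T\big)\le K\delta|a|^{-1}T^{-1}. \tag{12}$$

*Proof* On the shell $\{2^j\le1+|z|<2^{j+1}\}$, $j\ge0$, the density is $O(2^{-js})$ by Proposition 3.1. The slab $\{|\langle a,z\rangle-\beta|\le\tau\}$ meets this shell in a set of volume $O(\tau|a|^{-1}2^{j(s-1)})$, hence of probability $O(\tau|a|^{-1}2^{-j})$. For (11), take $\tau=2^{j+1}\delta$ and sum over $2^j\le1+T$. For (12), take $\tau=\delta$ and sum over $2^{j+1}>T$. □

The next theorem provides a single distribution that is irregular for all numbers of inequalities and all right-hand sides.

**Theorem 3.1** *Let $R>0$, and let $\omega:(0,\infty)\to(0,\infty)$ satisfy $\omega(\delta)\to0$ as $\delta\downarrow0$. There is a quasi-concave vector $\xi$ in $\mathbb R^s$ whose density is positive, of class $C^\infty$ and standard normal on $B_R$, and which has the following property. If $\bar A$ is any $(m,s)$-matrix without zero rows such that $\bar Az\le0$ has a nonzero solution, then*
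$$\sup_{A,A'\in U,\ A\ne A'}\frac{|\Psi(A,b)-\Psi(A',b)|}{\omega(\|A-A'\|)}=\infty$$
*for every $b\in\mathbb R^m$ and every neighborhood $U$ of $\bar A$.*

*Proof* Let $(v_k)_{k\ge1}$ be dense in $\mathbb S$, and put $\varepsilon_k:=5^{-k}(1-\gamma(B_R))$. Note that $\sum_{j>k}\varepsilon_j=\varepsilon_k/4$. Let $g_0$ be the constant $(1-\sum_k\varepsilon_k)/\sigma(\mathbb S)$. Given a continuous function $g_{k-1}$, choose $\delta_k\in(0,1/2)$ with
$$\delta_k\max g_{k-1}+\sqrt{\delta_k}+\omega(\delta_k)\le\varepsilon_k/k. \tag{13}$$
Then put $g_k:=g_{k-1}+\varepsilon_k\chi_k$, where $\chi_k$ is a continuous probability density supported in $D(v_k,\delta_k^2)$. The limit $g$ of the $g_k$ is a lower semicontinuous probability density, and $g\ge g_0>\gamma(B_R)/\sigma(\mathbb S)$. Theorem 2.1 provides a vector $\xi$ with angular density $g$ and with a density of the required kind.

Let $\bar A$, $b$ and $U$ be given, with $U$ open. The set $\{u\in\mathbb S:\bar Au\le0\}$ is closed, nonempty and different from $\mathbb S$. Since $\mathbb S$ is connected, this set contains a point $v$ at which some inequality, say the first, is active. Subtracting a small positive multiple of $v$ from the other rows, we get a matrix $A\in U$ with
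$$a_1\ne0,\qquad\langle a_1,v\rangle=0,\qquad\langle a_i,v\rangle<0\quad(i\ge2).$$
From now on, $k$ runs through a subsequence along which $v_k\to v$, and the constants in $O(\cdot)$ do not depend on $k$. Put $a^k:=a_1-\langle a_1,v_k\rangle v_k$, and let $A_k^\pm$ be the matrix $A$ with its first row replaced by $a^k\pm\frac12\delta_kv_k$. Then $A_k^\pm\to A$ and $\|A_k^+-A_k^-\|=\delta_k$. We estimate
$$\Delta_k(b):=\Psi(A_k^-,b)-\Psi(A_k^+,b).$$

Consider first the right-hand side zero. We have $\Delta_k(0)=\int I_k\,g\,d\sigma$, where $I_k$ is the indicator of $\{A_k^-u\le0\}$ minus that of $\{A_k^+u\le0\}$. For $u\in D(v_k,\delta_k^2)$,
$$|\langle a^k,u\rangle|\le|a_1|\delta_k^2,\qquad\langle v_k,u\rangle\ge1/2 .$$
Hence $I_k=1$ on this cap for large $k$. Moreover, $|I_k|\le1$, and $I_k$ vanishes outside the band $\{|\langle a^k,u\rangle|\le\delta_k/2\}$, whose measure is $O(\delta_k)$. Splitting $g$ into $\varepsilon_k\chi_k$, the later terms and $g_{k-1}$, and using (13), we find
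$$\Delta_k(0)\ge\varepsilon_k-\varepsilon_k/4-O(\delta_k\max g_{k-1})\ge\tfrac34\varepsilon_k-O(\varepsilon_k/k).$$

To pass to $b$, let $T:=1/\delta_k$. By (10) and (11), the event $\{|\xi|\le T\}$ contributes $O(\delta_k\log T)$ to each of $\Delta_k(b)$ and $\Delta_k(0)$. Replacing $b$ by zero affects the validity of $A_k^\pm\xi\le b$ only if $|\langle a,\xi\rangle|\le|b|$ for some row $a$ of $A_k^\pm$. By (12), the probability that this happens together with $|\xi|>T$ is $O(\delta_k)$. In view of (13),
$$|\Delta_k(b)-\Delta_k(0)|=O\big(\delta_k\log(1/\delta_k)\big)=O(\varepsilon_k/k).$$
For large $k$, we conclude that $\Delta_k(b)\ge\varepsilon_k/2\ge k\,\omega(\delta_k)/2$. □

Take, for instance, $m=1$ and $\omega(\delta)=1/\log(e+1/\delta)$. Then, whatever $b$ is, the function $a\mapsto P(\langle a,\xi\rangle\le b)$ is not Hölder continuous on any nonempty open set. Yet it is Lipschitz continuous in $b$ for each $a\ne0$, and the law of $\xi$ is within $1-\gamma(B_R)$ of the standard normal law in total variation.

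We complement the example by showing that it needs both an unbounded cone $\{\bar Az\le0\}$ and very heavy tails.

**Theorem 3.2** *Let $\xi$ be quasi-concave with a density, let $\bar A$ have no zero row, and let $\bar b\in\mathbb R^m$. There are a neighborhood $U$ of $(\bar A,\bar b)$ and a constant $K$ such that*
$$|\Psi(A,b)-\Psi(A',b')|\le K\delta\log T+P(|\xi|>T)\quad\forall T\ge2 \tag{14}$$
*for any two points of $U$ at distance $\delta$. If $\bar Az\le0$ has only the trivial solution, or if $E|\xi|<\infty$, then $\Psi$ is Lipschitz continuous near $(\bar A,\bar b)$.*

*Proof* Choose $U$ bounded and so small that the rows stay away from zero on $U$ and that $\delta\le|a_i|/2$ always holds. Then (14) follows from (10) and (11).

If $\bar Az\le0$ has only the trivial solution, then $\max_i\langle\bar a_i,u\rangle$ has a positive minimum on $\mathbb S$. After shrinking $U$, all the polyhedra $\{Az\le b\}$ lie in one ball $B_T$. So (10) and (11) give Lipschitz continuity.

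Finally, let $E|\xi|<\infty$. After normalizing the rows in (10), it suffices to bound the probability of
$$X:=\{z:|\langle u,z\rangle-\beta|\le\delta(1+|z|)\}$$
by $O(\delta)$, uniformly for $u\in\mathbb S$, $\delta\le1/2$ and $\beta$ in a bounded set. Write $z=y+tu$ with $y\perp u$. On $X$ we have $|t-\beta|\le2\delta(1+|\beta|+|y|)$.

Let $V$ be bounded on a ball in $\Omega$ with center $z_0$ and radius $r$. Since $V$ is convex and $\inf V>0$, there is a constant $c$ such that
$$f(z)\le cf\big((z+z')/2\big)$$
for all $z\in\mathbb R^s$ and all $z'$ in this ball. Averaging over $z'=z_0+\tau u$, $|\tau|<r$, we obtain
$$f(y+tu)\le(c/r)\,f_u\big((y+y_0)/2\big).$$
Here $f_u$ is the density of the projection of $\xi$ onto $u^\perp$, and $y_0$ is the projection of $z_0$. Therefore,
$$P(\xi\in X)\le O(\delta)\int_{u^\perp}(1+|y|)\,f_u\big((y+y_0)/2\big)\,dy\le O(\delta)\,E(1+|\xi|).\qquad\square$$

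Together, the two theorems describe how far the Lipschitz theorem of Henrion and Römisch extends to a variable matrix.

**Corollary 3.1** *Let $\bar A$ be an $(m,s)$-matrix without zero rows, and let $\bar b\in\mathbb R^m$. The following are equivalent:*

(i) *$\Psi$ is Lipschitz continuous near $(\bar A,\bar b)$ for every quasi-concave $\xi$ with a density.*

(ii) *There is a function $\omega>0$ with $\omega(\delta)\to0$ as $\delta\downarrow0$ such that, for every such $\xi$, some multiple of $\omega$ is a modulus of continuity of $\Psi(\cdot,\bar b)$ near $\bar A$.*

(iii) *The system $\bar Az\le0$ has only the trivial solution.*

*Proof* Obviously, (i) implies (ii). By Theorem 3.1, (ii) implies (iii), and by Theorem 3.2, (iii) implies (i). □

Corollary 2.2 of Henrion and Römisch (2010), unlike their Theorem 2.1, is stated for vectors that possess a covariance matrix. By Theorem 3.2, it remains valid for a locally Lipschitzian $A(x)$ without zero rows, provided that $\xi$ has a density, and a finite mean is enough. If merely $E|\xi|^\alpha<\infty$ for some $\alpha>0$, then (14) with $T=\delta^{-1/\alpha}$ gives the modulus $\delta\log(1/\delta)$ for small $\delta$. Neither statement can be improved within the scale of power moments, since the vector in (2) has all moments of order less than one and attains this modulus. It also follows that the vector of Theorem 3.1 has no finite moment of positive order if, say, $\omega(\delta)\ge\sqrt\delta$.

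Finally, for densities $V^{-\beta}$ that are positive near the origin, the angular laws are now understood at $\beta=s$, by Theorem 2.1, and for $\beta\ge s+1$, by the theorem of Ball and Bobkov. Our construction uses that $r^{s-1}(\lambda r)^{-s}$ gives the same mass to every logarithmic scale, and this is no longer true for $\beta>s$. We have no exact description of the angular laws in the range $s<\beta<s+1$.
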